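# Exact minimax risk in the functional varying index coefficient model: the price of a fixed dose schedule

Claude

*Autonomous unpublished manuscript*

**Running title:** Dose schedules and G×E interaction

## Abstract

In a drug response study, all subjects usually receive the same doses while covariates such as age stay fixed. The index values of a subject are then exact translates of one another. We ask how accurately the interaction function of the functional varying index coefficient model can be estimated in such a design, and we find the asymptotic minimax risk with its constant. It is Pinsker's bound, with the noise level multiplied by the discounted number of returns of a random walk whose steps are the dose differences. A filtered penalized spline estimator attains the bound, also with root-$N$ estimates of the loadings. The usual efficient variance for longitudinal smoothing turns out to be too small for every fixed schedule. For commensurate doses it is too small by an unbounded factor as the within-subject correlation tends to one. When the dose loading is small, equal spacing is the worst schedule. Multiplying each subject's doses by one random number restores the usual variance.

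## 1 Introduction

Repeated measurements allow a genetic effect to be followed as the environment changes. To study gene-environment (G×E) interaction in this setting, Zhang, Liu, Wang and Cui (2022) introduced the functional varying index coefficient model (FVICM), a longitudinal counterpart of the model of Ma and Song (2015):

$$Y_{ij}=m_0(\beta_0^TX_{ij})+m_1(\beta_1^TX_{ij})G_i+\varepsilon_{ij},\qquad i=1,\dots,N,\quad j=1,\dots,T. \tag{1}$$

Here $G_i$ is a genotype, $X_{ij}$ is a vector of environmental variables, and $m_1$ is the interaction function. They fitted (1) by a penalized quadratic inference function and proved asymptotic normality for a fixed number of knots.

Their paper uses two different designs. In the simulations, $X_{ij}$ is drawn afresh at each visit. In the pain sensitivity study, $X_{ij}=(d_j,Z_i^T)^T$, where $d_j$ runs through the doses 0, 5, 10, 20, 30, 40 and $Z_i$ holds age and body mass index. In that case

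$$\beta_1^TX_{ij}=V_i+t_j,\qquad V_i=\beta_{1,-1}^TZ_i,\qquad t_j=\beta_{11}d_j, \tag{2}$$

where $\beta_{1,-1}$ is $\beta_1$ without its first entry $\beta_{11}>0$. We call (2) a *fixed schedule*. The same structure arises when age is a covariate in a cohort seen at fixed intervals. Does the schedule affect the estimation of $m_1$ in any way other than through the marginal distributions of the index?

Existing theory suggests that it does not. Lin and Carroll (2000) found that conventional kernel estimating equations gain nothing from the within-subject correlation. Wang (2003) constructed a smoother that does gain. Its variance at $u$ is proportional to

$$\Big\{\sum_j\sigma^{jj}q_j(u)\Big\}^{-1}, \tag{3}$$

where $q_j$ is the covariate density at visit $j$ and $\sigma^{jj}$ is a diagonal entry of the inverse error covariance. Lin et al. (2004) showed that smoothing splines behave in the same way. These calculations rely on joint densities for the covariates at different visits, which do not exist under (2). Chen and Jin (2005) and Chen, Fan and Jin (2008) studied local polynomial smoothers, and the latter proved pointwise minimax efficiency among linear estimators. Exact constants over all estimators are classical for independent observations (Pinsker, 1980; Nussbaum, 1985; Efromovich, 1996). We know of no such constant for the marginal longitudinal model.

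We obtain this constant for a class of designs containing both of those above, and it shows that the schedule does matter. Each subject supplies precise comparisons of $m_1(u)$ with $m_1(u+t_k-t_j)$. Other subjects extend these comparisons into chains. Under a fixed schedule the chains close into cycles, such as $+5,+5,-10$, and comparisons around a cycle are partly redundant. The constant counts these cycles exactly.

Two ideas from other areas enter the argument. First, variances in block designs and in regressions on networks can be expressed through resistances and random walks (Tjur, 1991; Jochmans and Weidner, 2019). Barooah and Hespanha (2009) showed that they grow according to the dimension of the network, as in the theorem of Pólya (1921). Those results concern parameters attached to the vertices of a given graph, whereas our network arises from a continuous design and governs a smoothing problem. Second, arithmetic properties of design constants affect convergence rates in boxcar deconvolution (Johnstone and Raimondo, 2004; Pensky and Sapatinas, 2011). Here the rate is unchanged and the arithmetic determines the constant.

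Section 2 defines the risk and the estimator, and Section 3 gives the exact minimax risk. Section 4 compares dose schedules, and Section 5 evaluates the schedule of the pain sensitivity study. Section 6 discusses limitations. The regularity conditions and all proofs are in the Appendix.

## 2 Estimation for FVICM with repeated doses

### 2.1 Model and risk

Subjects are independent and identically distributed, with $T\ge2$ visits each. The covariates, the genotype and the error vector are mutually independent. The error vector is $N(0,\Sigma)$ with $\Sigma$ positive definite. The genotype takes values in $\{0,1,2\}$ and is not constant, and we put $\nu=EG^2$.

Dropping the subject label, write $W_j=\beta_0^TX_j$, $U_j=\beta_1^TX_j$ and $f(\mathbf U)=(f(U_1),\dots,f(U_T))^T$. Let $q_j$ be the density of $U_j$, and let $D=\sum_jq_j$. Let $I$ be a compact interval containing all index values. We estimate $m_1$ on a compact interval $J\subset I$ of positive length on which $D$ is bounded away from zero, and $\|\cdot\|_J$ denotes the norm of $L^2(J)$.

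Fix an integer $s\ge2$ and constants $B,L>0$. With $\|f\|_{H^1}^2=\int_I(f^2+f'^2)$, let $\mathcal F$ be the class of pairs $(m_0,m_1)$ such that

$$\|m_0\|_{H^1}\le B,\qquad \|m_1\|_{H^1}\le B,\qquad m_1|_J\in H^s(J),\qquad \|m_1^{(s)}\|_J^2\le L.$$

The minimax risk is

$$R_N=\inf_{\hat m_1}\sup_{\mathcal F}E\|\hat m_1-m_1\|_J^2 .$$

The infimum is over all estimators, which may use the loadings, $\Sigma$ and the design law.

### 2.2 The return factor

Let $\sigma^2$ be the smallest eigenvalue of $\Sigma$, and put $\Lambda=\mathbf I_T-\sigma^2\Sigma^{-1}$. This matrix is positive semidefinite, with largest eigenvalue $\kappa<1$. Where $D(u)>0$, define the signed kernel

$$Q(u,dy)=\frac1{D(u)}\sum_{j,k}\Lambda_{jk}\,q_j(u)\,P(U_k\in dy\mid U_j=u).$$

The *return factor* $g$ and the *variance constant* $\mathcal V$ are

$$g(u)=\sum_{n\ge0}Q^n(u,\{u\}),\qquad \mathcal V=\frac{\sigma^2}{\nu}\int_J\frac{g(u)}{D(u)}\,du. \tag{4}$$

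The term $n=0$ equals one, and the Appendix shows that $0\le Q^n(u,\{u\})\le\kappa^n$ almost everywhere. Finally, set

$$c_s=\frac{s}{\pi(s+1)(2s+1)},\qquad h=\Big(\frac{c_s\mathcal V}{NL}\Big)^{1/(2s+1)},\qquad R_N^*=(2s+1)Lh^{2s}.$$

### 2.3 Algorithm for estimation

Choose $\delta_N$ with $N^{-1/2}\le\delta_N=o(h^s)$, and put $\lambda=\delta_Nh^s$. Choose an even $\phi\in C_c^\infty(\mathbb R)$ that equals one near zero and satisfies $(1-|\omega|^s)_+\le\phi(\omega)\le1$. Write $\phi_h$ for the Fourier multiplier $\phi(h\omega)$.

**Step 0.** Take preliminary estimates of $\beta_0,\beta_1,\Sigma$ and round each entry to the nearest multiple of $\delta_N$. Denote the resulting working indices and covariance by $\tilde{\mathbf W}_i,\tilde{\mathbf U}_i,\tilde\Sigma$. If an index leaves $I$ or $\tilde\Sigma$ is not positive definite, return zero.

**Step 1.** Let $\mathbb S$ be the space of continuous linear splines on $N$ equal subintervals of $I$. Find the minimizer $(\tilde f_0,\tilde f_1)\in\mathbb S^2$ of

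$$\frac1N\sum_i\big|Y_i-f_0(\tilde{\mathbf W}_i)-G_if_1(\tilde{\mathbf U}_i)\big|^2_{\tilde\Sigma^{-1}}+\lambda\big(\|f_0\|_{H^1}^2+\|f_1\|_{H^1}^2\big),$$

where $|y|_{\Omega}^2=y^T\Omega y$.

**Step 2.** Apply the following linear filter $F$ to $\tilde f_1|_J$. At distance at least $h^{1/2}$ from the ends of $J$, put $Ff=\phi_h(1_Jf)$. On each of the two remaining strips, let $Ff$ be the $L^2$ projection of $f$ on piecewise polynomials of degree below $s$ with $\lceil h^{-3/4}\rceil$ equal pieces.

**Step 3.** Let $\hat m_1$ be the projection of $F\tilde f_1$ on the ball $\{\|f\|_J\le B\}$.

Step 1 uses the correlation but deliberately undersmooths. The final amount of smoothing is set in Step 2.

## 3 Asymptotic properties

We use three conditions, stated in the Appendix. (A1) asks for bounded covariates and bounded index densities. (A2) says that exact relations between the indices at two visits can only be translations. (A3) says that the baseline index does not determine the interaction index.

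These conditions hold for the simulation design of Zhang et al. (2022). They also hold for a fixed schedule when $Z$ is bounded, has a bounded density, and $\beta_{0,-1}$ and $\beta_{1,-1}$ are linearly independent.

**Theorem 1.** *Under (A1)–(A3), $R_N/R_N^*\to1$. That is,*

$$R_N=\{1+o(1)\}\,\{(2s+1)L\}^{1/(2s+1)}\left\{\frac{s\,\mathcal V}{\pi(s+1)N}\right\}^{2s/(2s+1)}.$$

*The lower bound holds even if $m_0$ is known.*

The next result shows that the loadings and the covariance need only be known approximately.

**Theorem 2.** *Assume (A1)–(A3). Let $\mathcal P_N$ be the event that every entry of the preliminary estimates is within $\delta_N$ of its true value. For each $\epsilon>0$, the function $\phi$ can be chosen so that*

$$\limsup_{N\to\infty}\ \sup_{\mathcal F}\ E\big\{\|\hat m_1-m_1\|_J^2\,1_{\mathcal P_N}\big\}\big/R_N^*\le1+\epsilon .$$

*The preliminary estimates may be computed from the same data.*

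For root-$N$ consistent estimates and $\delta_N=N^{-1/2}\log N$, the probability of $\mathcal P_N$ tends to one.

**Corollary 1.** *Suppose also that $(U_j,U_k)$ has a joint density whenever $j\ne k$. Then*

$$\mathcal V=\frac1\nu\int_J\Big\{\sum_j\sigma^{jj}q_j(u)\Big\}^{-1}du .$$

Thus, in designs with joint densities, (3) determines the minimax risk over all estimators. In general the risk depends on the design and the sample size through $\mathcal V/N$. A ratio of two variance constants is therefore a ratio of the numbers of subjects needed for equal accuracy.

## 4 Choice of the dose schedule

Consider a fixed schedule with $0=d_1<\dots<d_T$, and let $q$ be the density of $V$. Assume exchangeable errors with correlation $\rho\in(0,1)$. Then

$$\sigma^2=(1-\rho)\operatorname{var}(\varepsilon_{ij}),\qquad \kappa=\frac{T\rho}{1+(T-1)\rho},\qquad \Lambda_{jk}=\frac{\kappa}{T}.$$

Hence $Q=\kappa\Pi$, where $\Pi$ is the following random walk. From $u$, choose $j$ with probability $q(u-t_j)/D(u)$, choose $k$ uniformly, and move to $u-t_j+t_k$. The return factor $g(u)$ is the expected number of visits to $u$ when the walk starts there and survives each step with probability $\kappa$.

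Formula (3) counts only the paths that never leave $u$. It corresponds to the factor

$$g_W=\frac1{1-\kappa/T}=\frac{1+(T-1)\rho}{1+(T-2)\rho}<2 .$$

### 4.1 Strong within-subject correlation

Let $r$ be the dimension over $\mathbb Q$ of the span of $d_2,\dots,d_T$. This number does not depend on the loadings.

**Theorem 3.** *(i) For every fixed schedule and every $u$ with $D(u)>0$,*

$$g_W<g(u)\le\frac1{1-\rho}.$$

*(ii) Suppose $q$ is bounded, has bounded support, and is bounded away from zero on an interval $[a,b]$ with $b-a\ge t_T$. Then, as $\rho\uparrow1$, uniformly for $u\in[a,b+t_T]$,*

$$g(u)\asymp\begin{cases}(1-\rho)^{-1},&r=1,\\ (1-\rho)^{-1/2},&r=2,\\ \log\{1/(1-\rho)\},&r=3,\\ 1,&r\ge4.\end{cases}$$

Hold the total error variance fixed. Formula (3) then predicts that $\mathcal V$ is of order $1-\rho$. For commensurate doses ($r=1$), $\mathcal V$ in fact stays bounded away from zero, and the predicted order is achieved only when $r\ge4$. For example, a control together with four consecutive doses from a two-fold, half-log or quarter-log series has $r=1$, $2$ or $4$, respectively.

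### 4.2 Best and worst schedules

Changing the doses also changes $D$. To separate the two effects, we let the dose loading be small relative to the spread of $V$. Let $E_n(d)$ be the number of index tuples satisfying

$$d_{j_1}+\dots+d_{j_n}=d_{k_1}+\dots+d_{k_n},$$

with $E_0(d)=1$.

**Theorem 4.** *Let $q$ be fixed, and continuous and positive near $J$. Let $t_j=\tau d_j$ with $\tau\downarrow0$. Then, uniformly on $J$,*

$$g(u)\to g_d=\sum_{n\ge0}\kappa^nT^{-2n}E_n(d).$$

*For every $T$ and $\rho$, equally spaced doses maximize $g_d$ among schedules of $T$ distinct doses. A schedule minimizes $g_d$ if and only if $r=T-1$.*

### 4.3 Randomizing the schedule

Give subject $i$ the doses $\zeta_id_1,\dots,\zeta_id_T$, where $\zeta_i$ is uniform on $[1-\epsilon,1+\epsilon]$ and independent of the subject's other covariates, genotype and errors. Each pair $(U_j,U_k)$ with $j\ne k$ then has a joint density, so Corollary 1 gives $g=g_W$. If $q$ is continuous, the new $D$ converges uniformly to the old one as $\epsilon\downarrow0$.

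By Theorem 3(i), every fixed schedule is therefore strictly improved by all sufficiently small randomizations of this kind. When $r\le3$, the gain is unbounded as $\rho\uparrow1$ in the setting of Theorem 3(ii).

## 5 Application to the pain sensitivity design

In units of 5 mcg/min the doses are $0,1,2,4,6,8$. Hence $r=1$, and the variance of the six doses is $v=95/12$. For integer doses, Fourier inversion gives

$$g_d=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{1-\kappa\,|T^{-1}\sum_je^{i\omega d_j}|^2}.$$

Since $\cos x\ge1-x^2/2$, the squared modulus is at least $(1-v\omega^2)_+$. Integrating gives

$$g_d\ge1+\frac1{\pi\sqrt v}\left\{\frac{\arctan\sqrt{\kappa/(1-\kappa)}}{\sqrt{\kappa(1-\kappa)}}-1\right\}.$$

Table 1 evaluates this bound. Its first two correlations are those used in the simulations of Zhang et al. (2022). The last column compares the fixed schedule with its randomized version.

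**Table 1.** Return factors for the pain sensitivity schedule, in the limit of Theorem 4.

| $\rho$ | $g_W$ | $g_d$ at least | Ratio of sample sizes at least |
|---|---|---|---|
| 0.50 | 1.167 | 1.26 | 1.08 |
| 0.80 | 1.190 | 1.67 | 1.40 |
| 0.95 | 1.198 | 2.68 | 2.24 |

## 6 Discussion

The best attainable accuracy for the interaction function depends on the additive relations among the doses. A simulation with independently redrawn covariates cannot reveal this, because its return factor is always that of Corollary 1.

The results have the following limits.

- We assume Gaussian errors and independence of genotype and environment. Condition (A3) excludes $\beta_0=\beta_1$.
- Smoothness of order $s$ is imposed only on the interval where the loss is measured, and the bandwidth is chosen using $s$, $L$ and $\mathcal V$.
- Theorem 2 takes the preliminary estimates as an input. No estimate of $\beta_1$ can be accurate on all of $\mathcal F$, because $\beta_1$ is not identified when $m_1$ is constant.
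- The schedule is held fixed as $N$ grows, and we claim no uniformity over schedules. We expect nearly commensurate doses to behave like commensurate ones until the bandwidth is smaller than the discrepancy.

## Appendix: Proofs

The regularity conditions are as follows.

**(A1)** The covariates are bounded. All $W_j$ and $U_j$ have bounded densities with supports in the interior of $I$, and $\inf_JD>0$.

**(A2)** There is a finite symmetric set $\mathcal T\subset\mathbb R$ such that, for all $j,k,u$, every atom of the law of $U_k$ given $U_j=u$ lies in $u+\mathcal T$.

**(A3)** For all $j,k$, the conditional law of $U_k$ given $W_j$ has no atoms.

By (A2), $Q(y,\{x\})=0$ unless $x-y\in\mathcal T$. Induction on the number of steps gives

$$Q^n(u,\{u\})=\sum_{\substack{u_0=u_n=u\\ u_i-u_{i-1}\in\mathcal T}}\ \prod_{i=1}^nQ(u_{i-1},\{u_i\}). \tag{5}$$

**Notation.** Operators act on real $L^2(\mathbb R)$, and functions on $I$ are extended by zero. A function also denotes the corresponding multiplication operator, and $D^{-1/2}=0$ where $D=0$. Inverses are taken in $L^2(I)$. The subscript HS refers to the Hilbert–Schmidt norm and inner product.

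A *kernel operator* is a map $Kf(u)=\int f(y)K(u,dy)$, where $K$ is a signed kernel on $I\times I$ whose total variation $|K|$ defines a bounded operator. Products of kernel operators are kernel operators.

Put $\tilde Q=D^{1/2}QD^{-1/2}$. Then

$$\langle x,\tilde Qx'\rangle=E\big\{(D^{-1/2}x)(\mathbf U)^T\Lambda\,(D^{-1/2}x')(\mathbf U)\big\},$$

so $\tilde Q$ is self-adjoint and $0\le\tilde Q\le\kappa$. The Cauchy–Schwarz inequality, applied with $|\Lambda_{jk}|$ in place of $\Lambda_{jk}$, shows that $\tilde Q$ is a kernel operator. With $H=1_I-\tilde Q$ and $A=D^{1/2}HD^{1/2}$, we have

$$E|f(\mathbf U)|^2_{\Sigma^{-1}}=\sigma^{-2}\langle f,Af\rangle. \tag{6}$$

Let $\mathcal S$ consist of the functions $\phi\in C_c^\infty(\mathbb R)$ with $\phi(-\omega)=\overline{\phi(\omega)}$. Write

$$\check\phi(x)=\frac1{2\pi}\int\phi(\omega)e^{i\omega x}d\omega,\qquad [\phi,\psi]=\frac1{2\pi}\int\phi\bar\psi .$$

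The multiplier $\phi_h$ is convolution with $h^{-1}\check\phi(\cdot/h)$, and

$$h\|1_I\phi_h\|_{\rm HS}^2=h\|\phi_h1_I\|_{\rm HS}^2=|I|\,[\phi,\phi]. \tag{7}$$

We write $K_h\approx K_h'$ if $\|K_h-K'_h\|_{\rm HS}=o(h^{-1/2})$ as $h\to0$. This relation is preserved under multiplication by uniformly bounded operators.

The first lemma is a form of Wiener's lemma on the atoms of a measure.

**Lemma 1.** *For kernel operators $K,K'$ and $\phi,\psi\in\mathcal S$,*

$$h\langle K\phi_h,K'\psi_h\rangle_{\rm HS}\to[\phi,\psi]\int\sum_yK(u,\{y\})K'(u,\{y\})\,du .$$

*In particular, $K\phi_h\approx0$ if $K$ has no atoms.*

*Proof.* The left side equals

$$\iiint(\phi\bar\psi)^{\vee}\Big(\frac{y-y'}h\Big)K(u,dy)K'(u,dy')\,du .$$

The integrand is bounded and tends to $[\phi,\psi]1\{y=y'\}$. Also $\int(|K|1_I)(|K'|1_I)\,du<\infty$, so dominated convergence applies. ∎

Take $K=\tilde Q^n1_E$ and $K'=1_E$ for a measurable $E\subset\{D>0\}$. Since $0\le\tilde Q^n\le\kappa^n$, the lemma gives $0\le\int_EQ^n(u,\{u\})du\le\kappa^n|E|$. This proves the bound stated after (4).

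**Lemma 2.** *Let $\mathcal A$ be the set of bounded operators $K=1_IK1_I$ such that $K\phi_h\approx\phi_hK$ for all $\phi\in\mathcal S$. Then $\mathcal A$ is a norm-closed algebra. It contains $\tilde Q$ and all bounded measurable functions supported on $I$.*

*Proof.* Closure under sums and products is immediate, and closure under norm limits follows from (7). For a bounded function $b$ supported on $I$,

$$h\|b\phi_h-\phi_hb\|_{\rm HS}^2=\int\check\phi(z)^2\,\|b-b(\cdot-hz)\|^2dz\to0,$$

because translation is continuous in $L^2$.

By (A2), the atomic part of $\tilde Q$ is $x\mapsto\sum_{t\in\mathcal T}b_t\,x(\cdot+t)$, with $\|b_t\|_\infty$ at most the norm of $|\tilde Q|$. Translations commute with $\phi_h$, so this part lies in $\mathcal A$. It is self-adjoint, since its bilinear form is that of $\tilde Q$ with the $(j,k)$ term restricted to the event $U_k-U_j\in\mathcal T$.

The remainder $K$ is therefore self-adjoint and has no atoms. Lemma 1 gives $K\phi_h\approx0$, and taking adjoints gives $\phi_hK\approx0$. ∎

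For $\eta\ge0$, put $w_\eta=1_J(D+\eta)^{-1/2}$ and $e_\eta=\{D/(D+\eta)\}^{1/2}$, with $e_0=1_{\{D>0\}}$. Define

$$C_\eta=\sum_{n\ge0}w_\eta(e_\eta\tilde Qe_\eta)^nw_\eta .$$

Then $C_0=w_0H^{-1}w_0$, and $C_\eta=1_J(A+\eta)^{-1}1_J$ for $\eta>0$.

**Lemma 3.** *There are numbers $v_\eta$ such that $h\langle C_\eta\phi_h,1_J\psi_h\rangle_{\rm HS}\to v_\eta[\phi,\psi]$ for all $\phi,\psi\in\mathcal S$. Moreover, $v_\eta\to v_0=\int_Jg/D$ as $\eta\downarrow0$.*

*Proof.* By (7), the $n$th term of the series contributes $O(\kappa^n)$, uniformly in $h$ and $\eta$. Applying Lemma 1 term by term gives

$$v_\eta=\sum_n\int w_\eta^2(u)\,(e_\eta\tilde Qe_\eta)^n(u,\{u\})\,du .$$

The $n$th atom is the finite sum (5) with additional factors $e_\eta(u_i)$. These factors lie in $[0,1]$ and tend to one on $\{D>0\}$. Dominated convergence completes the proof. ∎

*Proof of Theorem 1.* The upper bound follows from Theorem 2, using the true values as preliminary estimates. For the lower bound we follow Pinsker's method of Gaussian priors, with a prior covariance adapted to $A$.

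Set $m_0=0$. Fix $\epsilon>0$. The function $\psi_*^2(\omega)=(|\omega|^{-s}-1)_+$ satisfies

$$\frac1{2\pi}\int\omega^{2s}\psi_*^2=c_s,\qquad \frac1{2\pi}\int\frac{\psi_*^2}{1+\psi_*^2}=(2s+1)c_s .$$

Approximating from below, choose a real even $\psi\in\mathcal S$ for which the first integral is strictly less than $c_s$ and the second exceeds $(1-\epsilon)(2s+1)c_s$. Fix a small $\eta>0$ and put $M=(A+\eta)^{-1/2}$. This operator is a norm limit of polynomials in $A$ and $1_I$, so $M\in\mathcal A$. Also $\|A^{1/2}M\|\le1$.

Let $\xi$ be Gaussian white noise on $I$, and use the prior

$$m_1=b_N\,\psi_hM\xi,\qquad b_N^2=\frac{\sigma^2}{N\nu}.$$

The definition of $h$ gives $b_N^2v_0=\mathcal V/N=Lh^{2s+1}/c_s$.

*The prior is concentrated on $\mathcal F$.* Apply Lemmas 2 and 3 to the multiplier $(i\omega)^s\psi(\omega)$. This gives

$$E\|m_1^{(s)}\|_J^2\to\frac{Lv_\eta}{c_sv_0}\cdot\frac1{2\pi}\int\omega^{2s}\psi^2,$$

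which is less than $L$ when $\eta$ is small. By (7), $E\|m_1\|_{H^1}^2=O(h^{2s-2})\to0$. Both $\|m_1^{(s)}\|_J$ and $\|m_1\|_{H^1}$ are Lipschitz functions of $\xi$ with constant $O(h^{1/2})$. Gaussian concentration therefore shows that the prior probability outside $\mathcal F$ is $O(e^{-c/h})$.

We may restrict attention to estimators with $\|\hat m_1\|_J\le B$. By the Cauchy–Schwarz inequality, $R_N$ is then at least the Bayes risk minus $O(e^{-c/(2h)})$.

*The Bayes risk.* Given the covariates and genotypes, the data are linear in $\xi$ with Gaussian noise. The posterior covariance of $\xi$ is $(1+\mathcal I)^{-1}$, where $\mathcal I$ is the information operator of the sample. By (6), $E\mathcal I=M\psi_hA\psi_hM$. With $K_1=M\psi_h1_J$, the Bayes risk is

$$b_N^2\,E\langle K_1,(1+\mathcal I)^{-1}K_1\rangle_{\rm HS}.$$

For any Hilbert–Schmidt operator $K_2$, completing the square gives

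$$\langle K_1,(1+\mathcal I)^{-1}K_1\rangle_{\rm HS}\ge2\langle K_1,K_2\rangle_{\rm HS}-\langle K_2,(1+\mathcal I)K_2\rangle_{\rm HS}.$$

Take $K_2=M\chi_h1_J$ with $\chi=\psi/(1+\psi^2)$. By Lemma 2,

$$K_1\approx M1_J\psi_h,\qquad K_2\approx M1_J\chi_h,\qquad A^{1/2}\psi_hMK_2\approx(A^{1/2}M)\,M1_J(\psi\chi)_h .$$

Now use $\|A^{1/2}M\|\le1$, the identity $1_JM^21_J=C_\eta$, and Lemma 3. The lower limit of $h/b_N^2$ times the Bayes risk is at least

$$\frac{v_\eta}{2\pi}\int(2\psi\chi-\chi^2-\psi^2\chi^2)=\frac{v_\eta}{2\pi}\int\frac{\psi^2}{1+\psi^2}.$$

Hence $\liminf R_N/R_N^*\ge(1-\epsilon)v_\eta/v_0$. Let $\eta\downarrow0$ and then $\epsilon\downarrow0$. ∎

*Proof of Theorem 2.* Write $\delta=\delta_N$. Note that $\delta^2=o(\lambda)$, $\lambda=o(h^{2s})$ and $N\lambda\ge cN^{1/(4s+2)}$. In parts (a)–(c), the working values are deterministic and within $2\delta$ of the truth. All bounds are uniform in these values and over $\mathcal F$.

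*(a) The design.* For $f=(f_0,f_1)$, put

$$a(f)=E|f_0(\mathbf W)+Gf_1(\mathbf U)|^2_{\Sigma^{-1}},\qquad \|f\|_\lambda^2=a(f)+\lambda\|f\|_{H^1}^2,$$

where $\|f\|_{H^1}^2=\|f_0\|_{H^1}^2+\|f_1\|_{H^1}^2$. Let $a_N$ be the sample version of $a$, and let $\tilde a_N$ be the sample version computed with the working values. Each subject's contribution to $a_N(f)$ is at most $C\|f\|_{H^1}^2\le C\lambda^{-1}\|f\|_\lambda^2$.

We use the following consequence of the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). Consider $N$ i.i.d. positive semidefinite $n\times n$ matrices of norm at most $b$, whose mean has norm at most one. For $0<x\le1$, their average differs from the mean by more than $x$ with probability at most $2n\exp\{-Nx^2/(3b)\}$.

Apply this on $\mathbb S^2$ with the norm $\|\cdot\|_\lambda$ and $x=1/\log N$. Also apply the binomial Chernoff bound to a partition of $I$ into intervals of length at most $\delta$. We obtain an event $\mathcal D_N$, determined by the covariates and genotypes and of probability $1-o(N^{-1})$, on which

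- $|a_N(f)-a(f)|\le\|f\|_\lambda^2/\log N$ for all $f\in\mathbb S^2$;
- every interval of length $\delta$ contains at most $CN\delta$ of the true index values.

On $\mathcal D_N$, every $f\in H^1(I)$ satisfies

$$\frac1N\sum_{i,j}\{f(\tilde U_{ij})-f(U_{ij})\}^2\le\frac{C\delta}N\sum_{i,j}\int_{|x-U_{ij}|\le C\delta}f'(x)^2dx\le C'\delta^2\|f\|_{H^1}^2, \tag{8}$$

and the same holds for $W$. Since $\delta^2=o(\lambda)$ and $\tilde\Sigma\to\Sigma$, it follows that

$$\tilde a_N(f)+\lambda\|f\|_{H^1}^2=\{1+o(1)\}\|f\|_\lambda^2\quad\text{uniformly on }\mathbb S^2. \tag{9}$$

*(b) The spline fit.* Condition on a design in $\mathcal D_N$. Write $\tilde f=\bar f+\zeta$, where $\bar f$ is the fit to the noiseless responses and $\zeta$ is centered Gaussian.

Let $m^\circ\in\mathbb S^2$ interpolate $(m_0,m_1)$ at the knots. Its uniform error is $O(N^{-1/2})$ and its $H^1$ norm is bounded. By (8), the noiseless criterion at $m^\circ$ is $O(\delta^2+N^{-1}+\lambda)=O(\lambda)$. This criterion is a nonnegative quadratic minimized at $\bar f$, so (9) gives $\|\bar f-m^\circ\|_\lambda^2=O(\lambda)$. Independence of $G$ and the covariates gives

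$$a(f)\ge\operatorname{var}(G)\,E|f_1(\mathbf U)|^2_{\Sigma^{-1}}\ge c\|f_1\|_J^2. \tag{10}$$

Therefore

$$\|\bar f_1-m_1\|_J^2=O(\lambda)=o(h^{2s}). \tag{11}$$

Let $\Omega$ be the matrix of the quadratic form on the left of (9). Since $\tilde\Sigma^{-1}\Sigma\tilde\Sigma^{-1}\le\{1+o(1)\}\tilde\Sigma^{-1}$, the spline coefficients of $\zeta$ have covariance at most $\{1+o(1)\}N^{-1}\Omega^{-1}$. Thus, for every $k\in L^2(J)$,

$$\operatorname{var}\langle k,\zeta_1\rangle\le\frac{1+o(1)}N\,\sup_f\frac{\langle k,f_1\rangle^2}{a(f)}. \tag{12}$$

To bound the supremum, define $D_0$ and $H_0$ from $\mathbf W$ as $D$ and $H$ were defined from $\mathbf U$. Put $x_0=D_0^{1/2}f_0$ and $x=D^{1/2}f_1$. Then

$$\sigma^2a(f)=\langle x_0,H_0x_0\rangle+2(EG)\langle x_0,K_0x\rangle+\nu\langle x,Hx\rangle,$$

where $\langle x_0,K_0x\rangle=\sigma^2E\{f_0(\mathbf W)^T\Sigma^{-1}f_1(\mathbf U)\}$. By Cauchy–Schwarz, $K_0$ is a kernel operator, and by (A3) it has no atoms. Minimizing over $x_0$ leaves $\langle x,Sx\rangle$, where

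$$S=\nu H-(EG)^2K_0^*H_0^{-1}K_0\ge\operatorname{var}(G)H$$

by (10). Hence (12) gives

$$\operatorname{cov}(\zeta_1|_J)\le\{1+o(1)\}\frac{\sigma^2}N\,w_0S^{-1}w_0. \tag{13}$$

Next,

$$S^{-1}-(\nu H)^{-1}=(EG)^2S^{-1}K_0^*H_0^{-1}K_0(\nu H)^{-1}.$$

The Neumann series shows that $H^{-1}w_0\in\mathcal A$. Lemma 1 then gives $K_0H^{-1}w_0\phi_h\approx K_0\phi_hH^{-1}w_0\approx0$. By Lemma 3,

$$h\operatorname{tr}(\phi_hw_0S^{-1}w_0\phi_h)\to v_0[\phi,\phi]/\nu. \tag{14}$$

*(c) The filter.* The norm of $F$ is at most 2. On the two strips, the squared bias of $F$ at $m_1$ is $O(h^{5s/2})$ by the Poincaré inequality. The variance there is $O(h^{-3/4}/N)$ by (13). Both are $o(h^{2s})$.

For the interior, extend $m_1|_J$ to a function $\bar m$ on $\mathbb R$, using its Taylor polynomials of degree $s-1$ at the two endpoints. Then $\bar m^{(s)}=1_Jm_1^{(s)}$, and $|\bar m(x)|\le C(1+|x|)^{s-1}$ uniformly over $\mathcal F$. Since $\check\phi$ decays rapidly, $\phi_h(\bar m-1_Jm_1)$ is uniformly $o(h^s)$ on the interior.

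Since $\phi=1$ near zero, $\bar m-\phi_h\bar m$ is obtained by applying the smooth multiplier $\{1-\phi(h\omega)\}/(i\omega)^s$ to $\bar m^{(s)}$. This multiplier has modulus at most $h^s$. Hence $\|Fm_1-m_1\|_J^2\le\{1+o(1)\}Lh^{2s}$.

Combining this with (11), (13) and (14), the loss $\ell=\|F\tilde f_1-m_1\|_J^2$ has conditional mean at most

$$\{1+o(1)\}\Big\{Lh^{2s}+\frac{\mathcal V[\phi,\phi]}{Nh}\Big\}=\{1+o(1)\}\,\frac{1+[\phi,\phi]/c_s}{2s+1}\,R_N^*. \tag{15}$$

We have $(2\pi)^{-1}\int(1-|\omega|^s)_+^2d\omega=2sc_s$. So $\phi$ can be chosen to make the fraction on the right of (15) less than $1+\epsilon$.

*(d) Random working values.* Here we use Le Cam's discretization device. On $\mathcal P_N$, the rounded estimates belong to a deterministic set of bounded cardinality. For each member of this set, $\ell$ is the squared norm of a Gaussian vector whose covariance has norm $O(N^{-1})$. Its conditional variance is therefore $O(h^{2s}/N)=o(h^{4s})$.

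The mean of a maximum is at most the largest mean plus the sum of the standard deviations. Thus (15) also bounds the conditional mean of the largest of these losses. Step 3 cannot increase the loss, and it bounds the loss by $4B^2$. The complement of $\mathcal D_N$ therefore contributes only $o(N^{-1})$. ∎

*Proof of Corollary 1.* We may take $\mathcal T=\{0\}$. Then (5) gives $Q^n(u,\{u\})=Q(u,\{u\})^n$, and

$$1-Q(u,\{u\})=\frac{\sigma^2}{D(u)}\sum_j\sigma^{jj}q_j(u).$$

Sum the geometric series in (4). ∎

*Proof of Theorem 3.* Let $\Gamma$ be the additive group generated by the $t_j$. The walk started at $u$ stays in $u+\Gamma$. On $\ell^2(u+\Gamma,D)$,

$$\langle f,\Pi f\rangle=\frac1T\sum_{v\in u+\Gamma}q(v)\Big\{\sum_jf(v+t_j)\Big\}^2,$$

and $\Pi$ is self-adjoint with $0\le\Pi\le1$.

(i) By the spectral theorem, $\Pi^n(u,\{u\})$ is the $n$th moment of a probability measure on $[0,1]$. Its mean is $1/T$, since the doses are distinct. Hence

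$$T^{-n}\le\Pi^n(u,\{u\})\le T^{-1}\qquad(n\ge1).$$

The left inequality is strict for $n=2$, because the walk can leave $u$ and come back. Multiply by $\kappa^n$, sum over $n$, and use $1+\kappa/\{T(1-\kappa)\}=1/(1-\rho)$.

(ii) Assume $a=0$ and $\kappa\ge1/2$, and write $t=t_T$. On $[0,b+t]$ we have $D\asymp1$. The variational formula for an inverse operator gives $g(u)/D(u)=\sup_ff(u)^2/\mathcal E(f)$, where

$$\mathcal E(f)=\sum_{v\in u+\Gamma}q(v)\Big[(1-\kappa)\sum_jf(v+t_j)^2+\frac\kappa{2T}\sum_{j,k}\{f(v+t_j)-f(v+t_k)\}^2\Big].$$

We compare this with a translation-invariant form on the quotient $(u+\Gamma)/t\mathbb Z$. Let $o$ be the class of $u$, and put

$$\bar{\mathcal E}(\varphi)=\sum_x\Big[(1-\kappa)\varphi(x)^2+\sum_j\{\varphi(x+t_j)-\varphi(x)\}^2\Big],\qquad \bar g=\sup_\varphi\frac{\varphi(o)^2}{\bar{\mathcal E}(\varphi)}.$$

Given $\varphi$, let $f$ be its $t$-periodic lift. Each class has boundedly many members in the support of $q$, and $q$ is bounded. So $\mathcal E(f)\le C\bar{\mathcal E}(\varphi)$, which gives $g(u)\ge c\bar g$.

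Conversely, given $f$, let $\varphi(x)$ be its value at the representative $v\in[0,t)$ of $x$. The representative $v'$ of $x+t_j$ is either $v+t_j$ or $v+t_j-t$. Hence

$$|\varphi(x+t_j)-\varphi(x)|\le|f(v+t_j)-f(v)|+|f(v'+t)-f(v')|.$$

Since $q\ge c$ on $[0,t)$, summation gives $\bar{\mathcal E}(\varphi)\le C\mathcal E(f)$. The point $u$ is joined to its representative by boundedly many steps from $v+t$ to $v$ with $v\in[0,b]$. So $|f(u)-\varphi(o)|^2\le C\mathcal E(f)$, and therefore $g(u)\le C(\bar g+1)$.

By Plancherel's theorem on the group $\Gamma/t\mathbb Z$,

$$\bar g=\int\frac{d\chi}{1-\kappa+\sum_j|\chi(t_j)-1|^2},$$

where $\chi$ ranges over the characters, with normalized Haar measure. This group has rank $r-1$, so its dual is a finite union of tori of dimension $r-1$. Since the $t_j$ generate the group, the sum in the denominator vanishes only at the trivial character. Near that character it is comparable to $|\theta|^2$ in local coordinates $\theta$.

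Thus $\bar g\asymp(1-\kappa)^{-1}$ if $r=1$, and otherwise

$$\bar g\asymp\int_{[-1,1]^{r-1}}\frac{d\theta}{1-\kappa+|\theta|^2}.$$

Since $1-\kappa\asymp1-\rho$, the four cases follow. ∎

*Proof of Theorem 4.* For fixed $n$, a walk started in $J$ stays within $O(\tau)$ of $J$ for $n$ steps. In that region, each choice $(j,k)$ has probability tending uniformly to $T^{-2}$. Hence $\Pi^n(u,\{u\})\to T^{-2n}E_n(d)$. The $n$th term of $g$ is at most $\kappa^n$, so we may sum the limits.

Tuples in which $(k_1,\dots,k_n)$ is a permutation of $(j_1,\dots,j_n)$ are counted by $E_n(d)$ for every schedule. Further tuples exist for some $n$ exactly when $\sum_jc_jd_j=0$ for integers $c_j$, not all zero, with $\sum_jc_j=0$. This happens exactly when $r<T-1$, which identifies the minimizers.

For the maximum we use the antichain argument of Erdős (1945). The resulting inequality for $E_n$ is also contained in Lev (1998). Map a tuple to

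$$(j_1,\dots,j_n,\,T+1-k_1,\dots,T+1-k_n)\in\{1,\dots,T\}^{2n}.$$

The quantity $\sum_id_{j_i}-\sum_id_{k_i}$ is strictly increasing in the product order, so its zeros form an antichain. In a product of finite chains, no antichain is larger than the middle level (de Bruijn, van Ebbenhorst Tengbergen and Kruyswijk, 1951). Here the middle level is $\{\sum_ij_i=\sum_ik_i\}$, which is the set counted by $E_n$ for equally spaced doses. ∎

## References

Barooah, P. and Hespanha, J. P. (2009). Error scaling laws for linear optimal estimation from relative measurements. *IEEE Trans. Inform. Theory* 55, 5661–5673.

Chen, K., Fan, J. and Jin, Z. (2008). Design-adaptive minimax local linear regression for longitudinal/clustered data. *Statist. Sinica* 18, 515–534.

Chen, K. and Jin, Z. (2005). Local polynomial regression analysis of clustered data. *Biometrika* 92, 59–74.

de Bruijn, N. G., van Ebbenhorst Tengbergen, C. and Kruyswijk, D. (1951). On the set of divisors of a number. *Nieuw Arch. Wiskunde* 23, 191–193.

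Efromovich, S. (1996). On nonparametric regression for IID observations in a general setting. *Ann. Statist.* 24, 1126–1144.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 898–902.

Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica* 87, 1543–1560.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* 32, 1781–1804.

Lev, V. F. (1998). On the number of solutions of a linear equation over finite sets. *J. Combin. Theory Ser. A* 83, 251–267.

Lin, X. and Carroll, R. J. (2000). Nonparametric function estimation for clustered data when the predictor is measured without/with error. *J. Amer. Statist. Assoc.* 95, 520–534.

Lin, X., Wang, N., Welsh, A. H. and Carroll, R. J. (2004). Equivalent kernels of smoothing splines in nonparametric regression for clustered/longitudinal data. *Biometrika* 91, 177–193.

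Ma, S. and Song, P. X.-K. (2015). Varying index coefficient models. *J. Amer. Statist. Assoc.* 110, 341–356.

Nussbaum, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.* 13, 984–997.

Pensky, M. and Sapatinas, T. (2011). Multichannel boxcar deconvolution with growing number of channels. arXiv:1102.2298.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16, 120–133.

Pólya, G. (1921). Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz. *Math. Ann.* 84, 149–160.

Tjur, T. (1991). Block designs and electrical networks. *Ann. Statist.* 19, 1010–1027.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika* 90, 43–52.

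Zhang, J., Liu, X., Wang, H. and Cui, Y. (2022). Functional varying index coefficient model for dynamic gene-environment interactions. arXiv:2208.12127.
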